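# A Nonanticipative Infinite-Time Relaxation Theorem with Applications to Stochastic Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a locally Lipschitz differential inclusion, every relaxed trajectory can be followed on the whole half-line by an ordinary one. In finite dimensions this makes asymptotic stability automatically uniform. The known construction uses the entire future of the trajectory. We study the same questions for $dX\in F(X)\,dt+\sigma(X)\,dW$ on $\mathbb R^n$, where the drift may not anticipate the noise. The data are locally Lipschitz, $F$ has compact values, and a standard nonexplosion condition holds.

Suppose that each relaxed velocity is either interior modulo the range of $\sigma$, or an average of admissible velocities that differ from it only along that range. We prove that, from a sufficiently late time on, an ordinary solution can reproduce any prescribed event for a relaxed solution, up to any positive error function and with arbitrarily small loss of probability. It follows that asymptotic output stability in probability is uniform. For constant $\sigma\ne0$ the condition is also necessary: every velocity set that violates it gives rise to a counterexample. In particular, under additive noise, output stability implies uniform output stability for all such $F$ if and only if the noise is absent or misses at most one direction.

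# 1 Introduction

A system subject both to noise and to a bounded disturbance of unknown statistics can be described by a stochastic differential inclusion

$$dX\in F(X)\,dt+\sigma(X)\,dW. \tag{1.1}$$

Here $X$ takes values in $\mathbb R^n$ and $W$ is a Brownian motion. The disturbance selects the drift from the compact set $F(X)$. It may use the past of the noise, but not the future. When the values of $F$ are not convex, as with switched systems, a limit of solutions need only solve the relaxed inclusion

$$dX\in \operatorname{co}F(X)\,dt+\sigma(X)\,dW. \tag{1.2}$$

One would like to know whether (1.2) can have long-time behaviour that (1.1) does not have.

For $\sigma\equiv0$ and locally Lipschitz $F$, the answer is the following theorem of Ingalls, Sontag and Wang [9], which they extended to Banach spaces in [10].

> *If $z$ is a relaxed trajectory on $[0,\infty)$ and $r$ is a positive continuous function, then some ordinary trajectory $x$ satisfies $|x(t)-z(t)|\le r(t)$ for all $t\ge0$.*

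The initial value $x(0)$ is obtained by solving backward from infinity, so that it pays in advance for all later errors. An example in [10] shows that one cannot require $x(0)=z(0)$, even for constant $r$. This construction is not available for (1.1), since $x(0)$ would depend on the future of $W$.

In this paper we prove a nonanticipative theorem, under the Lipschitz and nonexplosion hypotheses of Section 2 and a pointwise condition called (S). Project $\operatorname{co}F(x)$ onto the directions missed by the noise. Condition (S) asks that a relaxed velocity whose projection lies on the boundary be an average of points of $F(x)$ with that same projection. It holds for every $F$ when $\operatorname{rank}\sigma(x)\ge n-1$. Under (S), Theorem 3.1 says that if a relaxed solution lies in a compact set of paths with probability $p$, then from a late time on some ordinary solution lies in any given tube around that set with probability almost $p$.

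The approximating solution depends on the set of paths; we do not assert a pathwise coupling. The theorem bounds explicitly the probability lost by starting at a given time. This loss is zero, so that the initial state can be kept, when the disturbance enters through the noise channels. We do not know whether the loss can always be removed under (S).

The main use of the deterministic theorem is the principle, due to Sontag and Wang [16] and developed in [1, 10], that convergence for each disturbance implies convergence uniformly over all disturbances. We prove its stochastic version under (S). For constant $\sigma\neq0$ we show that (S) is exactly the condition on the velocity set under which this principle holds (Theorem 5.5). In particular:

> *For constant $\sigma$, asymptotic output stability in probability implies its uniform version, for all locally Lipschitz $F$ satisfying the nonexplosion hypothesis, if and only if $\sigma=0$ or $\operatorname{rank}\sigma\ge n-1$.*

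Thus a single additive noise of any intensity destroys the deterministic principle in dimension three, and a second one in an independent direction restores it.

On finite intervals, the approximation of relaxed controlled diffusions by ordinary ones is classical [8]; see [14] for recent work. When the disturbance acts only through a Girsanov density, convexity is known to be dispensable in optimal control [7]. Uniform recurrence results for nondegenerate diffusions are given in [2]. The new points here are the treatment of disturbances that act in noise-free directions, and the necessity of (S).

The proof combines two known tools. One is the Baire category method, which goes back to Cellina [5], in the form based on continuity points of Baire-one functions [13]. The other is coupling by change of measure [3].

# 2 Preliminaries

We write $|\cdot|$ for Euclidean norms, $B(\xi,r)$ for closed balls, and $d(\xi,A)$ for the distance to a set. Lebesgue measure is denoted by $\operatorname{Leb}$, and $c^\pm=\max\{\pm c,0\}$. Let $\mathcal C=C([0,\infty),\mathbb R^n)$ with the topology of locally uniform convergence. For compact $A\subset\mathcal C$ and positive continuous $r$, the tube

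$$A^r=\{y\in\mathcal C:\ \text{there is } z\in A \text{ with } |y(t)-z(t)|\le r(t)\ \text{for all } t\ge0\}$$

is closed. We put $K(x)=\operatorname{co}F(x)$ and assume throughout:

**(H1)** $F$ has nonempty compact values and is locally Lipschitz for the Hausdorff distance, and $\sigma:\mathbb R^n\to\mathbb R^{n\times d}$ is locally Lipschitz.

**(H2)** There are a constant $c$ and a $C^2$ function $\varphi\ge1$, tending to infinity with $|x|$, such that $\nabla\varphi(x)\cdot v+\frac12\operatorname{tr}(\sigma\sigma^T\nabla^2\varphi)(x)\le c\varphi(x)$ for all $x$ and all $v\in F(x)$.

Data of linear growth satisfy (H2) with $\varphi=1+|x|^2$.

**Definition 2.1** A *solution* of (1.1) consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$ for that filtration, a continuous adapted process $X$, and a progressively measurable drift $v$, such that $v(t)\in F(X(t))$ almost everywhere and

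$$X(t)=X(0)+V(t)+\int_0^t\sigma(X)\,dW,\qquad V(t)=\int_0^tv\,ds .$$

Its *law* is the law of $(X,V)$ on $\mathcal C\times\mathcal C$. A *relaxed solution* is defined in the same way with $K$ in place of $F$.

Let $N(x)=(\operatorname{Im}\sigma(x))^\perp$, and let $\Pi(x)$ be the orthogonal projection onto $N(x)$.

**Definition 2.2** A velocity $v\in K(x)$ is *slack* at $x$ if $N(x)\ne\{0\}$ and $\Pi(x)v$ is an interior point of $\Pi(x)K(x)$ in the space $N(x)$. The *last slack time* of a relaxed solution is

$$L=\inf\{t\ge0:\ v(s)\text{ is not slack at }X(s)\text{ for a.e. }s\ge t\}\in[0,\infty].$$

For an integer $j\geq 1$, call $v$ *$j$-slack* at $x$ if $N(x)\ne\{0\}$ and

$$v\pm e_i/j\in K(x)+\sigma(x)B(0,j),\qquad i=1,\dots,n, \tag{2.1}$$

where $e_1,\dots,e_n$ is the standard basis. The sets of $j$-slack pairs $(x,v)$ are closed and increase to the set of slack pairs. Hence $L$ is a Borel function of $(X,V)$. In general it is not a stopping time.

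**Definition 2.3** *Condition* (S) holds at $x$ if every $v\in K(x)$ that is not slack satisfies

$$v\in\operatorname{co}\big(F(x)\cap(v+\operatorname{Im}\sigma(x))\big).$$

**Remark 2.4** This inclusion holds whenever $\Pi(x)v$ is an extreme point of $\Pi(x)K(x)$. So (S) holds at $x$ in each of the following cases:

- $\operatorname{rank}\sigma(x)\ge n-1$;
- $F(x)-F(x)\subset\operatorname{Im}\sigma(x)$ (a *matched* disturbance), in which case no velocity is slack;
- $\Pi(x)K(x)$ is a strictly convex body in $N(x)$. □

A *truncation* of the data is a pair $\chi(t,x)F(x)$, $\chi(t,x)\sigma(x)$. Here $\chi:[0,\infty)\times\mathbb R^n\to[0,1]$ is continuous, and is Lipschitz with bounded support in $x$, uniformly on bounded time intervals. Truncated data are written $F(t,x)$, $K(t,x)$, $\sigma(t,x)$, and the definitions above apply at each $(t,x)$.

The next lemma collects standard facts.

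**Lemma 2.5** The following hold for the original data and for any truncation.

(a) On a given filtered space with a Brownian motion, a solution can be started at any stopping time from any state measurable at that time.

(b) A solution shifted by a stopping time $\tau$ and conditioned on $\{\tau<\infty\}$ is a solution. The conditional law of a solution given $X(0)=\xi$ is, for almost every $\xi$, the law of a solution starting at $\xi$. The same holds for relaxed solutions.

(c) A weak limit of laws of relaxed solutions is the law of a relaxed solution. The laws of relaxed solutions starting in a fixed compact set are tight.

(d) For truncated data there is a continuous map $\pi(t,x,q)\in K(t,x)$ such that $\pi(t,x,q)=q$ whenever $q\in K(t,x)$. It is Lipschitz in $(x,q)$, uniformly on bounded time intervals.

*Proof.* The inequality in (H2) extends to $v\in K(x)$. It makes the probability of leaving a large ball before a given time uniformly small, which gives nonexplosion and tightness. Part (a) then follows by localization from the existence theorem for Lipschitz stochastic inclusions [6].

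Put $M=X-X(0)-V$. A measure on $\mathcal C\times\mathcal C$ is the law of a solution exactly when two conditions hold [12, Theorem 3.4.2]:

- $V$ is absolutely continuous, $V(0)=0$, and $\dot V\in F(X)$ almost everywhere;
- $M$ and $MM^T-\int\sigma\sigma^T(X)\,dt$ are local martingales.

So (b) is the usual conditioning property of martingale problems [17, Section 6.1].

For relaxed solutions, the first condition says that $V(0)=0$ and $p\cdot(V(t)-V(s))\le\int_s^t\max_{v\in K(X)}p\cdot v$ for all $p$ and all $s<t$. This is a closed condition. The local martingale property of continuous processes passes to weak limits [11, Section IX.1]. This proves (c).

For (d), take the Steiner point of $K(t,x)\cap B(q,2d(q,K(t,x)))$; see [4, Section 9.4]. ∎

# 3 Approximations of Relaxed Solutions

We now state the relaxation theorem.

**Theorem 3.1** *Assume (H1) and (H2), and suppose that (S) holds at every point of an open set $D$. Let $X$ be a relaxed solution with last slack time $L$. Let $A\subset\mathcal C$ be a nonempty compact set of $D$-valued paths, and let $r:[0,\infty)\to(0,\infty)$ be continuous. Then for each $T\ge0$ and $\varepsilon>0$ there is a solution $Y$ of (1.1) on $[T,\infty)$, with $Y(T)$ distributed as $X(T)$, such that*

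$$P\big(\exists z\in A:\ |Y(t)-z(t)|\le r(t)\ \ \forall t\ge T\big)\ \ge\ P(X\in A)-P(T<L<\infty)-\varepsilon. \tag{3.1}$$

The term $P(T<L<\infty)$ tends to zero as $T\to\infty$. It vanishes already at $T=0$ if the disturbance is matched everywhere, or if $L=\infty$ almost surely. Compactness of $A$ is no real restriction, since every Borel set of paths contains compact sets of almost the same probability.

The proof rests on the following lemma. It shows that a drift which lies outside $F$ can be made to oscillate without changing the distant future.

**Lemma 3.2** Consider truncated data satisfying (S) at every $(t,x)$. Let $(X,v)$ be a relaxed solution on $(\Omega,\mathcal F,P)$, and let $G\subset\{L\in\{0,\infty\}\}$ be an event. Let $m,\delta>0$, and let $\rho$ be a positive continuous function. Then there are probabilities $P_k$ on $\Omega$ and relaxed solutions $(Y^k,v^k)$ under $P_k$, with last slack times $L^k$, such that:

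(i) their laws converge weakly to the law of the given solution, and $Y^k(0)$ is distributed as $X(0)$;

(ii) with $c_n=1/(2(n+1)^2)$,
$$\liminf_{k}E_k\!\int_0^m|v^k|^2dt\ \ge\ E\!\int_0^m|v|^2dt+c_nE\!\int_0^m d(v,F(t,X))^2dt;$$

(iii) the events $G_k=G\cap\{|Y^k-X|\le\rho\text{ on }[0,\infty)\}\cap\{L^k\in\{0,\infty\}\}$ satisfy $\liminf_kP_k(G_k)\ge P(G)-\delta$.

*Proof.* After a change on a null set, we may assume that $v(t)\in K(t,X(t))$ everywhere.

*Step 1: the direction of oscillation.* By Carathéodory's theorem, $v$ is a convex combination of $n+1$ points of $F(t,X)$. Let $f_0$ be one of largest weight. Then $a=(f_0-v)/(n+1)$ satisfies

$$v\pm a\in K(t,X),\qquad |a|\ge d(v,F(t,X))/(n+1). \tag{3.2}$$

If $v$ is not slack, (S) allows us to take $a=\sigma(t,X)\theta$ for some $\theta\in\mathbb R^d$. The conditions (3.2) are closed, both as conditions on $a$ and as conditions on $\theta$. So these vectors can be chosen as Borel functions of $(t,X,v)$.

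Fix a large number, and reset $a$ and $\theta$ to zero at those non-slack times where $|\theta|$ exceeds it. We obtain bounded progressive processes $a,b,\theta$ on $[0,m]$ with

$$a=b+\sigma(t,X)\theta,\qquad v\pm a\in K(t,X),\qquad E\!\int_0^m|a|^2dt\ge c_nE\!\int_0^m d(v,F(t,X))^2dt, \tag{3.3}$$

where $b=0$ at non-slack times and $\theta=0$ at slack times.

*Step 2: the correction.* Let $I_j$ be the random set of $j$-slack times. On $\{L=\infty\}$ the slack times after $m$ have positive measure. So we can fix $j$ for which

$$G'=G\setminus\{L=\infty,\ \operatorname{Leb}(I_j\cap[m,m+j])<1/j\}$$

satisfies $P(G')\ge P(G)-\delta$.

For $t\in I_j$, use (2.1) to choose progressive $q_{i,\pm}\in K(t,X)$ and $\eta_{i,\pm}\in B(0,j)$ with $v\pm e_i/j=q_{i,\pm}+\sigma(t,X)\eta_{i,\pm}$. For $c\in\mathbb R^n$ with $\sum|c_i|\le1$, put

$$\hat q(t,c)=v+\sum_i\big(c_i^+(q_{i,+}-v)+c_i^-(q_{i,-}-v)\big),\qquad \hat\eta(t,c)=\sum_i\big(c_i^+\eta_{i,+}+c_i^-\eta_{i,-}\big).$$

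On $[m,m+j]$ these maps are bounded and Lipschitz in $c$. They satisfy

$$\hat q(t,c)\in K(t,X),\qquad \hat q(t,c)+\sigma(t,X)\hat\eta(t,c)=v+c/j .$$

*Step 3: the new process.* Let $s_k(t)=(-1)^{\lfloor kt\rfloor}$. Define $Y=Y^k$ by

$$dY=\pi(t,Y,q)\,dt+\sigma(t,Y)(dW+\eta\,dt),\qquad Y(0)=X(0). \tag{3.4}$$

To specify $q$ and $\eta$, write $\Delta=Y-X$ and $\tau=\min\{m+j,\ \inf\{t\ge m:\Delta(t)=0\}\}$, and set

$$(q,\eta)=\begin{cases}(v+s_ka,\ -s_k\theta), & t\le m,\\[2pt] (\hat q,\hat\eta)\big(t,\,-\Delta/(\sqrt n\,|\Delta|)\big), & t\in I_j,\ m<t<\tau,\\[2pt] (v,\ 0), &\text{otherwise.}\end{cases}$$

On $[0,m]$ and after $\tau$, the coefficients of (3.4) are Lipschitz in $Y$. In between they are bounded, and Lipschitz on each set $\{|\Delta|\ge1/l\}$. There we solve until $|\Delta|$ first drops to $1/l$ and let $l\to\infty$. Thus $Y$ is well defined.

Put $v^k=\pi(t,Y,q)\in K(t,Y)$. If $\Delta(\tau)=0$, uniqueness gives $(Y,v^k)=(X,v)$ after $\tau$.

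Since $q\in K(t,X)$, we have $|v^k-q|\le C|\Delta|$. Here and below, $C$ depends on the time interval but not on $k$. Consequently

$$d\Delta=(\gamma+R_1)\,dt+R_2\,dW,\qquad |R_1|+|R_2|\le C|\Delta|,$$

where $\gamma=q+\sigma(t,X)\eta-v$. Explicitly, $\gamma=s_kb$ on $[0,m]$, $\gamma=-\Delta/(j\sqrt n\,|\Delta|)$ on $I_j\cap(m,\tau)$, and $\gamma=0$ otherwise.

As $s_k\to0$ weakly and $b$ is bounded, the Doob and Gronwall inequalities give

$$E\sup_{t\le m}|\Delta|^2\le C\,E\sup_{t\le m}\Big|\int_0^ts_kb\,ds\Big|^2\longrightarrow0. \tag{3.5}$$

After time $m$ we have $\Delta\cdot\gamma\le0$. Itô's formula for $|\Delta|^2$, with the Burkholder and Gronwall inequalities, therefore yields

$$E\sup_{t\le t_1}|\Delta|^2\longrightarrow0\qquad\text{for every }t_1. \tag{3.6}$$

Next apply Itô's formula to $|\Delta|$ on $[m,\tau)$, again stopping first at level $1/l$. The second-order term is at most $|R_2|^2/(2|\Delta|)\le C|\Delta|$. Hence

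$$\frac1{j\sqrt n}\,E\operatorname{Leb}(I_j\cap[m,\tau])\le E|\Delta(m)|+C\,E\!\int_m^{m+j}|\Delta|\,dt\longrightarrow0. \tag{3.7}$$

We claim that

$$P(G'\setminus G_k)\longrightarrow0. \tag{3.8}$$

On $G'\cap\{L=\infty\}$, (3.7) shows that $\tau<m+j$ outside an event of vanishing probability. In that case $(Y,v^k)=(X,v)$ after $m+j$, so $L^k=\infty$. The distance on $[0,m+j]$ is controlled by (3.6).

On $\{L=0\}$ we have $b=0$ almost everywhere. The estimate (3.5), stopped at $\inf\{t:\int_0^t|b|\,ds>0\}$, shows that $\Delta=0$ on $[0,m]$. Hence $Y=X$ at all times. Moreover $v^k-v\in\operatorname{Im}\sigma(t,X)$ almost everywhere, so $L^k=0$. This proves (3.8).

*Step 4: the new measure.* The process $\eta$ is bounded uniformly in $k$ and vanishes after $m+j$. Define

$$dZ^k=-Z^k\eta\cdot dW,\qquad Z^k(0)=1,\qquad P_k=Z^k(m+j)\,P .$$

By Girsanov's theorem, $W+\int\eta\,dt$ is a Brownian motion under $P_k$. So $(Y^k,v^k)$ is a relaxed solution under $P_k$. Also $P_k=P$ on $\mathcal F_0$, and all moments of $Z^k$ are bounded uniformly in $k$ and $t$.

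We show that $Z^k(m+j)\to1$ *weakly* in $L^2(P)$. The function $S_k(t)=\int_0^ts_k\,ds$ is bounded by $1/k$. So for each $t\le m$,

$$\int_0^ts_kZ^k\,ds=S_k(t)Z^k(t)-\int_0^tS_k\,dZ^k\longrightarrow0\quad\text{in }L^2(P).$$

The bounded sequence $s_kZ^k$ therefore tends weakly to zero in $L^2([0,m]\times\Omega)$. So does $Z^k\eta=-s_kZ^k\theta$, because $\theta$ is bounded and independent of $k$. On $[m,m+j]$ we have $Z^k\eta\to0$ in $L^2$, by (3.7) and Hölder's inequality. The stochastic integral is an isometry, hence weakly continuous. Thus $Z^k(m+j)-1=-\int Z^k\eta\cdot dW$ tends weakly to zero.

It follows that, for uniformly bounded random variables $H_k$,

$$H_k\to H\text{ in }P\text{-probability}\quad\Longrightarrow\quad E_kH_k\to EH. \tag{3.9}$$

By (3.6), (3.7), and the weak convergence of $s_k$, the following limits hold in $P$-probability:

$$\Big(Y^k,\int_0^\cdot v^k\,ds\Big)\to(X,V)\ \text{ in }\mathcal C\times\mathcal C,\qquad \int_0^m|v^k|^2dt\to\int_0^m\big(|v|^2+|a|^2\big)dt .$$

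By (3.8), also $1_{G'\cap G_k}\to1_{G'}$ in $P$-probability. Now (3.9) and (3.3) give (i), (ii) and (iii). ∎

*Proof of Theorem 3.1.* Shifting time by $T$ replaces $L$ by $(L-T)^+$. So it suffices to take $T=0$ and to find $Y$ with

$$P(Y\in A^r)\ge p:=P(X\in A,\ L\in\{0,\infty\})-\varepsilon .$$

We first reduce to truncated data. Let $A(t)=\{z(t):z\in A\}$. Decrease $r$ so that the open $2r(t)$-neighbourhood of $A(t)$ lies in $D$, and truncate with

$$\chi(t,x)=\min\big\{1,\ (2-d(x,A(t))/r(t))^+\big\}.$$

The truncated data satisfy (S) everywhere. Indeed, (S) is unchanged by a positive factor, and it is trivial where $\chi=0$.

By Lemma 2.5(a), a solution or relaxed solution of either system can be stopped when it first enters $\{\chi<1\}$ and continued as a solution of the other system. This does not alter paths in $A^r$. We may therefore work with the truncated data.

Let $\mathcal S_0$ be the set of laws of relaxed solutions $\tilde X$ that have the same initial distribution as $X$ and satisfy

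$$P\big(\tilde X\in A^{\lambda r},\ \tilde L\in\{0,\infty\}\big)>p\quad\text{for some }\lambda\in(0,1). \tag{3.10}$$

This set contains the law of the given solution. Its weak closure $\mathcal S$ is a nonempty completely metrizable space. By Lemma 2.5(c), each element of $\mathcal S$ is the law of a relaxed solution with the right initial distribution. Each also gives probability at least $p$ to the closed set $A^r$. It remains to find one whose drift lies in $F$.

For integers $m\geq 1$ and $Q\in\mathcal S$, define

$$\mathcal E_m(Q)=E_Q\!\int_0^m|\dot V|^2dt,\qquad \mathcal D_m(Q)=E_Q\!\int_0^m d(\dot V,F(t,X))^2dt .$$

Replacing $\dot V(t)$ by $l\,(V(t+1/l)-V(t))$ gives continuous functions on $\mathcal S$, since the drifts are uniformly bounded on $[0,m+1]$. These converge pointwise to $\mathcal E_m$ and $\mathcal D_m$ as $l\to\infty$. By Baire's theorem, the countably many functions $\mathcal E_m,\mathcal D_m$ have a common point of continuity $Q^*\in\mathcal S$.

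Fix $m$, and take $Q_l\in\mathcal S_0$ with $Q_l\to Q^*$. Apply Lemma 3.2 to a relaxed solution with law $Q_l$. Take for $G$ the event in (3.10), and take $\rho=(1-\lambda)r/2$ and $\delta<P(G)-p$. For large $k$ the resulting laws satisfy (3.10) with $(1+\lambda)/2$ in place of $\lambda$. We thus obtain $Q_l'\in\mathcal S_0$, within distance $1/l$ of $Q_l$, with

$$\mathcal E_m(Q_l')\ge\mathcal E_m(Q_l)+c_n\mathcal D_m(Q_l)-1/l .$$

Letting $l\to\infty$ gives $\mathcal D_m(Q^*)=0$. As $m$ is arbitrary, $Q^*$ is the law of an ordinary solution. ∎

# 4 Examples

Without (S), a relaxed solution may have long-time behaviour that no ordinary solution reproduces with positive probability, whatever its initial state. This happens already with linear coefficients.

**Example 4.1** Let $W$ be a planar Brownian motion. On $\mathbb R^2\times\mathbb R$, consider

$$dz=z\,dt+y\,dW,\qquad dy\in\{-1,1\}\,dt .$$

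The origin is a relaxed equilibrium. For an ordinary solution,

$$e^{-t}z(t)=z(0)+\int_0^te^{-s}y\,dW$$

is a planar Brownian motion run with the clock $\int_0^te^{-2s}y^2ds$. The final value of this clock is finite, because $|y(t)|\le|y(0)|+t$. It is positive, because $y\not\equiv0$. Planar Brownian motion does not visit the origin at positive times [15, Chapter V]. Hence $e^{-t}z(t)$ has a nonzero limit, and $|z(t)|\to\infty$ almost surely.

Here $\operatorname{rank}\sigma=n-1$, and so (S) holds, everywhere except on the plane $y=0$. □

We next show that for additive noise every failure of (S) leads to such an example. Fix a constant matrix $\Sigma$ and a nonempty compact set $U\subset\mathbb R^n$. Consider the systems

$$dX\in\big(f(X)+g(X)U\big)\,dt+\Sigma\,dW, \tag{4.1}$$

where $f:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to[0,\infty)$ are locally Lipschitz and (H2) holds. We say that $(U,\Sigma)$ satisfies (S) if the constant data $F\equiv U$, $\sigma\equiv\Sigma$ do. In that case every system (4.1) satisfies (S) at every point.

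**Proposition 4.2** Suppose that $\Sigma\ne0$ and that $(U,\Sigma)$ does not satisfy (S). Then there are a system (4.1) and a linear coordinate $x_1$ with the following properties.

(a) Along every solution, $x_1$ is nondecreasing and tends to infinity almost surely.

(b) Some relaxed solution, with a deterministic initial state and with $L=0$, has $x_1\equiv0$ with positive probability. It is the almost sure locally uniform limit of solutions with the same initial state.

*Proof.* A translation of $U$ can be absorbed in $f$, so we may assume that (S) fails at $0\in\operatorname{co}U$. By Remark 2.4, the space $N=(\operatorname{Im}\Sigma)^\perp$ has dimension at least two. The origin is a boundary point of $\Pi\operatorname{co}U$ in $N$. So we can choose an orthonormal basis $e_1,e_2,\dots$ of $N$ with $e_1\cdot u\ge0$ on $U$. Write $p=\Pi x=(x_1,x')$ in this basis, where $x'=(x_2,\dots)$.

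The compact set $U_0=U\cap\operatorname{Im}\Sigma$ may be empty, and $0\notin\operatorname{co}U_0$. Hence there are $\nu\in\operatorname{Im}\Sigma$ and $c_0>0$ with $|\Sigma^T\nu|=1$ and $\nu\cdot u\le-c_0$ on $U_0$. Put $w=\nu\cdot x$, and define

$$f=\big(x_1^++|x'|+w^-\big)e_1+(x_1\cos w)\,e_2+\frac{\nu}{|\nu|^2},\qquad g=\frac{\pi}{c_0}(\sin w)^+ .$$

These functions are locally Lipschitz and have linear growth. Each solution satisfies

$$\begin{aligned}\dot p&=\big(x_1^++|x'|+w^-\big)e_1+(x_1\cos w)\,e_2+g\,\Pi u,\\ dw&=(1+g\,\nu\cdot u)\,dt+d\beta,\end{aligned} \tag{4.2}$$

with $u(t)\in U$ and a scalar Brownian motion $\beta$. The drift of $w$ is bounded, so the increments $w(i+1)-w(i)$ are almost surely unbounded. In particular, $w$ does not converge, and it visits the set $\Gamma=3\pi/2+2\pi\mathbb Z$ at arbitrarily late times.

Since $\dot x_1\ge x_1^+$, part (a) follows once we show that $\Omega_0=\{x_1(t)\le0\text{ for all }t\}$ is a null event. On $\Omega_0$, if $p$ vanishes at some time, then it vanishes from then on, because $\dot x_1\ge|x'|$. There are thus two cases.

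*Case 1: $p$ eventually vanishes.* On an interval where $p=0$, (4.2) forces $w\ge0$ and $g\,\Pi u=0$. So $u\in U_0$ whenever $g>0$, and the drift of $w$ is at most $\mu(w)=1-\pi(\sin w)^+$. The function $\mu$ is periodic with mean zero. Hence

$$s(w)=\int_0^w\exp\Big(-2\int_0^y\mu\Big)dy$$

is an increasing homeomorphism of $\mathbb R$, and $\frac12s''+\mu s'=0$.

Fix an integer $i$, and let $\tau$ be the infimum of the times $t\ge i$ with $p(t)\ne0$. On $\{\tau>i\}$, the process $s(w(\min\{t,\tau\}))$, $t\ge i$, is a nonnegative local supermartingale, so it converges. As $w$ does not converge, $P(\tau=\infty)=0$. This case therefore has probability zero.

*Case 2: $p$ never vanishes.* We claim that there are $t_0\ge1$ and $c>0$ with the following property. Let $\tau$ be a stopping time at which $w\in\Gamma$, $p\ne0$ and $x_1\le0$. Then, with conditional probability at least $c$,

$$x_1(\tau+t_0)>0\quad\text{or}\quad x_1(\tau+t_0)\ge x_1(\tau)+1. \tag{4.3}$$

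Within distance $\pi/2$ of $\Gamma$ we have $g=0$. There $u$ has no effect, and $w$ is a Brownian motion with unit drift. If $w(\tau)<0$, it suffices that $w$ stay within $1/2$ of $w(\tau)$ for one unit of time, since then $w^-\ge1$.

If $w(\tau)>0$, then near $w(\tau)$ the equation for $p$ is

$$\dot x_1=x_1^++|x'|,\qquad \dot x_2=x_1\cos w,$$

with the other coordinates constant. This equation is positively homogeneous, so we may take $|p(\tau)|=1$.

Suppose first that $w$ follows the path $w(\tau+t)=w(\tau)\mp\min\{t,1\}$, with the upper sign if $x_2(\tau)\ge0$ and the lower sign otherwise. Then $|x'|$ is nondecreasing as long as $x_1\le0$, and it is positive immediately after $\tau$. So $x_1$ becomes positive in finite time. The same is true for all nearby initial vectors and all uniformly nearby paths, and these paths have positive probability. Compactness of the half-sphere $\{|p|=1,\ x_1\le0\}$ gives uniform $t_0$ and $c$. This proves the claim.

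Apply the claim at successive visits to $\Gamma$ spaced at least $t_0$ apart. By the conditional Borel–Cantelli lemma, in Case 2 the event (4.3) almost surely occurs infinitely often. That is impossible on $\Omega_0$, which proves (a).

For (b), take $u\equiv0$, $p(0)=0$ and $w(0)=1$. This drift is never slack. With positive probability $w=1+t+\beta$ stays positive, and then $p\equiv0$. Call this relaxed solution $X$.

Let $\bar u$ be a periodic step function with values in $U$ and mean zero. Let $X^k$ be the solution with $u(t)=\bar u(kt)$, the same initial state, and the same noise. Almost surely, $\int_0^tg(X)\bar u(ks)\,ds\to0$ locally uniformly. The noise cancels in $X^k-X$, so Gronwall's inequality gives $X^k\to X$ locally uniformly. ∎

# 5 Output Stability

We now add to (1.1) an output $y(t)=h(X(t))$, where $h$ is a continuous map into a Euclidean space. For $C\subset\mathbb R^n$, let $\mathbf S(C)$ be the set of solutions whose initial state is a deterministic point of $C$, and let $\mathbf S=\mathbf S(\mathbb R^n)$. The following are the probabilistic versions of the notions used in [10].

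**Definition 5.1** The system is *oGAS in probability* if $y(t)\to0$ almost surely for every solution in $\mathbf S$, and if for each $\varepsilon>0$ there is $\delta>0$ such that

$$P\Big(\sup_{t\ge0}|y(t)|>\varepsilon\Big)\le\varepsilon\quad\text{for all solutions in }\mathbf S(\{|h|\le\delta\}). \tag{5.1}$$

**Definition 5.2** The system is *oUGAS in probability* if it has the stability property (5.1), and if for all $\kappa,\varepsilon>0$ there is $T$ such that

$$P\Big(\sup_{t\ge T}|y(t)|>\varepsilon\Big)\le\varepsilon\quad\text{for all solutions in }\mathbf S(B(0,\kappa)).$$

**Theorem 5.3** *Assume (H1) and (H2). Suppose that (S) holds at each $x$ with $h(x)\ne0$, or that $\sigma\equiv0$. Then the system is oGAS in probability if and only if it is oUGAS in probability.*

The case $\sigma\equiv0$ is the deterministic result of [10], included for use below. The choice $h(x)=x$ gives stability of an equilibrium, and the noise may vanish at that equilibrium.

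As in [10, 16], the theorem comes from a statement about first crossing times. For an open set $\Phi$, let $\tau_\Phi=\inf\{t\ge0:X(t)\in\Phi\}$.

**Lemma 5.4** Let $J\subset\Phi\subset\mathbb R^n$, with $J$ closed and $\Phi$ open. Suppose that (S) holds outside $J$, or that $\sigma\equiv0$. If every solution in $\mathbf S$ meets $J$ almost surely, then for each compact $C$,

$$\lim_{t\to\infty}\ \sup_{\mathbf S(C)}P(\tau_\Phi>t)=0 .$$

*Proof.* Otherwise there are $p>0$ and solutions $X^l\in\mathbf S(C)$ that avoid $\Phi$ on $[0,l]$ with probability at least $p$. By Lemma 2.5(c), a subsequence converges in law to a relaxed solution $X$. For each $t$, the paths that avoid $\Phi$ on $[0,t]$ form a closed set. Hence $X$ avoids $\Phi$ forever with probability at least $p$.

Choose a compact set $A$ of such paths with $P(X\in A)>p/2$. Put $r(t)=\frac12\min_{z\in A}d(z(t),J)$, a positive continuous function.

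If (S) holds outside $J$, apply Theorem 3.1 with $D=\mathbb R^n\setminus J$, a large $T$ and a small $\varepsilon$. It gives a solution that avoids $J$ forever with positive probability. By Lemma 2.5(b), some solution in $\mathbf S$ does the same, a contradiction.

If $\sigma\equiv0$, then $A$ contains a deterministic relaxed trajectory. The theorem of [9] quoted in Section 1 gives the same contradiction. ∎

*Proof of Theorem 5.3.* If the system is oUGAS in probability, then $P(\limsup_t|y(t)|>\varepsilon)\le\varepsilon$ for every $\varepsilon>0$. So $y(t)\to0$ almost surely.

Conversely, suppose that the system is oGAS in probability, and let $\kappa,\varepsilon>0$. Choose $\delta$ so that (5.1) holds with $\varepsilon/2$. Apply Lemma 5.4 with $J=\{|h|\le\delta/2\}$ and $\Phi=\{|h|<\delta\}$. It gives $T$ such that $P(\tau_\Phi>T)\le\varepsilon/2$ on $\mathbf S(B(0,\kappa))$.

On $\{\tau_\Phi<\infty\}$ we have $|y(\tau_\Phi)|\le\delta$. By Lemma 2.5(b) and (5.1), the probability that $|y|$ exceeds $\varepsilon$ after $\tau_\Phi$ is at most $\varepsilon/2$. Adding the two bounds completes the proof. ∎

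For additive noise, these results cannot be improved.

**Theorem 5.5** *Let $\Sigma\ne0$ be a constant matrix, and let $U\subset\mathbb R^n$ be nonempty and compact. The following are equivalent.*

*(a) The pair $(U,\Sigma)$ satisfies (S).*

*(b) The conclusion of Theorem 3.1, with $D=\mathbb R^n$, holds for every system (4.1).*

*(c) For every system (4.1) and every continuous output, oGAS in probability implies oUGAS in probability.*

*Proof.* By Theorems 3.1 and 5.3, (a) implies (b) and (c). Suppose that (a) fails, and take the system and the relaxed solution $X$ of Proposition 4.2.

Choose a compact set $A$ of paths on which $x_1\equiv0$, with $P(X\in A)>0$, and let $r\equiv1$. The left side of (3.1) is zero for every $T$ and every solution $Y$, while $L=0$. So (b) fails.

Now take $h(x)=(1-x_1)^+$. Along every solution the output is nonincreasing and almost surely reaches zero. So the system is oGAS in probability. On the other hand, the solutions $X^k$ that converge to $X$ satisfy, for every $T$,

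$$\liminf_kP\big(h(X^k(T))>1/2\big)\ge P(X\in A)>0 .$$

They all have the same initial state, so (c) fails. ∎

**Corollary 5.6** *Let $\sigma\equiv\Sigma$ be constant. Then oGAS in probability implies oUGAS in probability, for every $F$ satisfying (H1) and (H2) and every continuous output, if and only if*

$$\Sigma=0\qquad\text{or}\qquad\operatorname{rank}\Sigma\ge n-1 .$$

*Proof.* Sufficiency follows from Theorem 5.3 and Remark 2.4. If $1\le\operatorname{rank}\Sigma\le n-2$, let $U=\{-e,e\}$, where $e$ is a unit vector in $N=(\operatorname{Im}\Sigma)^\perp$. A segment has no interior in $N$, so the velocity $0$ is not slack. Since $U\cap\operatorname{Im}\Sigma$ is empty, (S) fails, and Theorem 5.5 applies. ∎
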